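\documentclass{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbb W}
\newcommand{\M}{\mathbb M}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kh}{\boldsymbol K_{\boldsymbol h}}
\newcommand{\bu}{\mathbf u}
\newcommand{\ff}{\mathsf f}
\newcommand{\bb}{\mathsf b}
\newcommand{\ii}{\mathrm i}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}

\title[Noisy diffusions with rough drift]{Invariant density estimation from noisy observations: optimal rates and a sharp threshold for the regularity of the drift}
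\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the invariant density of a multidimensional diffusion from $n$ observations with time step $\Delta_n$ and Gaussian errors of size $\tau_n\gg\Delta_n^{1/2}$. The density has anisotropic smoothness $\alpha_1\le\dots\le\alpha_d$ and the drift has smoothness $\beta-1$, where $2\le\beta\le\alpha_1$. Maillet and Szymanski bounded the contribution of the noise to the quadratic risk by $(\tau_n^2\Delta_n)^{\alpha_1\beta/(\alpha_1+\beta)}$. We obtain $(\tau_n^2\Delta_n/\log^2n)^{\alpha_1/2}$, which does not involve $\beta$ and is minimax for $\alpha_1>2$. If $\beta\ge\alpha_1/2$, this rate is attained as soon as it exceeds the noise-free rate by a power of $n$. For smaller $\beta$, down to Lipschitz drifts, it is attained beyond an explicit polynomial time horizon. The threshold $\beta=\alpha_1/2$ is sharp for isotropic classes in every dimension $d\ge2$. Below it, oscillating divergence-free drifts can conceal a change of the density, and on an open set of sampling regimes every estimator loses a further power of $n$.
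\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Setting}
Let $X$ be a stationary solution in $\R^d$ of
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+dW_t,
\end{equation}
with unknown drift $b$ and invariant density $\mu^b$. The data are
\begin{equation}\label{eq:obs}
Y_i=X_{i\Delta_n}+\tau_n\xi_i,\qquad i=0,\dots,n,
\end{equation}
where the $\xi_i$ are independent standard Gaussian vectors, independent of $X$, and $\tau_n$ is known. The step $\Delta_n$ tends to zero and the horizon $T_n=n\Delta_n$ tends to infinity. We want to recover $\mu^b$ at a point.

Two regularities enter the problem. The density has H\"older exponents $\alpha_1\le\dots\le\alpha_d$, and the drift is of class $C^{\beta-1}$. For a reversible diffusion they are tied together by $b=\frac12\nabla\log\mu^b$. In general, adding to $b$ a field $\bu$ with $\nabla\cdot(\mu^b\bu)=0$ leaves the density unchanged, so for $d\ge2$ a very smooth density can come from a rough drift. This paper asks how much drift regularity is needed to take full advantage of the smoothness of the density.

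\subsection{Motivation and related work}
Without noise, a Lipschitz drift is enough. Rates for a continuous record were obtained by Dalalyan and Rei\ss{} \cite{DR}, Strauch \cite{St}, and Amorino and Gloter \cite{AG1}, and discrete sampling is treated in \cite{AG2}. We write $v_n$ for the resulting bound on the quadratic risk at high frequency; see \eqref{eq:rates}. For independent signals with Gaussian errors of fixed size, on the other hand, only logarithmic rates are possible \cite{Fan}.

The closest work is that of Maillet and Szymanski \cite{MS}, who showed that the temporal structure restores polynomial rates in the model \eqref{eq:sde}--\eqref{eq:obs}. They combine pre-averaging \cite{JLMPV}, Richardson extrapolation and a finite-order deconvolution. In their large-noise regime $\tau_n^{2\alpha_1}\ge\Delta_n^\beta$, their main result \cite[Propositions 8 and 10]{MS} bounds the pointwise quadratic risk by a multiple of
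\begin{equation}\label{eq:MS}
v_n+(\tau_n^2\Delta_n)^{\frac{\alpha_1\beta}{\alpha_1+\beta}}.
\end{equation}
They give no lower bound. The exponent in \eqref{eq:MS} equals $\alpha_1/2$ only when $\beta=\alpha_1$, and it stays below $\beta$ however smooth the density is. The reason is that the law of a local average of $X$ depends on the dynamics, and its expansion in the window length stops at an order set by the drift.

\subsection{Contributions}
Put $e_n=(\tau_n^2\Delta_n/\log^2n)^{\alpha_1/2}$.
\begin{itemize}
\item \textbf{A faster estimator.} Theorem \ref{th:upper} improves \eqref{eq:MS} by a power of $n$ whenever $\beta<\alpha_1$ and the second term of \eqref{eq:MS} dominates the first by a power of $n$. For $\beta\ge\alpha_1/2$ the risk is $O(v_n+e_n)$, apart from an arbitrarily small power of $n$ where the two terms cross.

\item \textbf{A minimax rate that ignores the drift.} For all $\beta\ge2$ and $\alpha_1>2$, the minimax risk is of exact order $e_n$ once $T_n$ exceeds an explicit negative power of $\tau_n^2\Delta_n$ (Corollary \ref{cor}).

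\item \textbf{A sharp threshold.} For isotropic smoothness $\alpha>2\beta$ and $d\ge2$, no estimator attains $v_n+e_n$ in all regimes, even up to factors $n^{o(1)}$ (Theorem \ref{th:threshold}).
\end{itemize}

The upper bound rests on a cancellation: after extrapolation of high order, the rough part of the drift enters the bias only quadratically. The proof of Theorem \ref{th:threshold} shows that this quadratic effect is a real obstruction.

Several ingredients have earlier sources. Pre-averaging followed by extrapolation, analysed through Girsanov's theorem, is the strategy of \cite{MS}. Degrading the data and extrapolating back is the principle of SIMEX \cite{CS}. Combining time scales is familiar from volatility estimation \cite{Zh}, and we use the deconvolution kernels of \cite{SC}. Theorem \ref{th:threshold} draws on shear-enhanced diffusion \cite{Ta,MK} and on invisibility by change of variables in inverse problems \cite{GLU}.

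\subsection{Organization of the paper}
Section \ref{sec:frame} fixes the model. Section \ref{sec:hidden} studies randomly thinned averages of the latent process, and Section \ref{sec:est} builds the estimator from them. The upper and lower bounds are stated in Section \ref{sec:rates} and discussed in Section \ref{sec:remarks}. The appendices contain the proofs.

\section{Statistical and probabilistic framework}\label{sec:frame}

\subsection{Notation}
The ball of radius $r$ about the origin is $B_r$. We write $\nabla^2$ for the Laplacian, $D^2$ for the Hessian, and $\langle f,g\rangle=\int f\cdot g$, without conjugation. The $C^s$ norm controls the derivatives up to order $k=\lceil s\rceil-1$ and the $(s-k)$-H\"older seminorm of those of order $k$. The \emph{spectrum} of a function is the support of its Fourier transform. A quantity is \emph{negligible} if it is $O(n^{-B})$ for every $B$. Constants $c,C$, and those implied by $\lesssim$, do not depend on $n$ or on the drift in the model class. All statements are for $n$ large enough.

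\subsection{The probabilistic diffusion model}
Fix $2\le\beta\le\alpha_1\le\dots\le\alpha_d$ and $L\ge1$. We estimate $\mu^b(0)$; any other point is handled by a translation and a change of $L$.

\begin{assumption}\label{as:1}
The drift is $L$-Lipschitz on $\R^d$, and $\|b\|_{C^{\beta-1}(B_1)}\le L$.
\end{assumption}

\begin{assumption}\label{as:2}
There is an invariant density $\mu^b$ with $\int e^{|x|/L}\mu^b(x)\,dx\le L$. The semigroup satisfies $\|P_t^bf\|_{L^2(\mu^b)}\le Le^{-t/L}\|f\|_{L^2(\mu^b)}$ whenever $\int f\mu^b=0$.
\end{assumption}

\begin{assumption}\label{as:3}
For each $i$, the restriction of $\mu^b$ to any line parallel to the $i$-th axis has $C^{\alpha_i}$ norm at most $L$.
\end{assumption}

\begin{definition}[Model class]
$\Sigma$ is the set of drifts satisfying Assumptions \ref{as:1}--\ref{as:3}.
\end{definition}

\begin{remark}
Every drift considered in \cite{MS} belongs to $\Sigma$ for some $L$. Assumption \ref{as:2} consists of their inequality (7) and a consequence of their Lyapunov bound. Conversely, the drifts in our lower bounds are smooth, bounded perturbations of $-x$ with Lipschitz non-reversible part. The lower bounds therefore also apply to the class of \cite{MS} with suitable constants.
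\end{remark}

We use one heat kernel estimate \cite[Theorem 1.2]{MPZ}. If $b$ is $L$-Lipschitz and $|b(0)|\le L$, there are points $\theta_t(x)\in\R^d$ and constants depending only on $d$ and $L$ such that the transition density satisfies
\begin{equation}\label{eq:heat}
p^b_t(x,y)\le Ct^{-d/2}\exp(-c|y-\theta_t(x)|^2/t),\qquad 0<t\le1.
\end{equation}

\subsection{The statistical model}
From now on we drop the index $n$ from $\Delta,\tau,T$. We assume that, for some fixed $a,\tau^*>0$,
\begin{equation}\label{eq:regime}
T\ge n^a,\qquad n^a\Delta\le\tau^2,\qquad\tau\le\tau^*.
\end{equation}
When $\beta<\alpha_1$ and $\Delta$ is a power of $n$, this covers the whole large-noise regime of \cite{MS}. The effective noise level is
\[
\eps=\tau\sqrt\Delta,\qquad\text{so that}\qquad n^{-1}\le\Delta\le n^{-a/2}\eps,\quad\eps\lesssim n^{-a/2}.
\]
The risk of an estimator is $\mathcal R(\widehat\mu)=\sup_{b\in\Sigma}\E^b|\widehat\mu-\mu^b(0)|^2$, where $\E^b$ refers to the stationary process. The minimax risk is $\mathcal R_n^*=\inf_{\widehat\mu}\mathcal R(\widehat\mu)$. We write $\E^b_x$ when $X_0=x$.

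\section{Probabilistic structure of the hidden process}\label{sec:hidden}

\subsection{Setting}
Let $K$ be a kernel whose Fourier transform $\widehat K$ is real, even, smooth, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. For a target accuracy $\delta$, set
\[
h_i=\delta^{1/\alpha_i},\qquad\Kh(y)=\prod_{i=1}^dh_i^{-1}K(y_i/h_i).
\]
This is an entire function of $y\in\mathbb C^d$. Fix $\nu\in(0,\frac12)$. The other tuning parameters are integers $p=2^m$, $J\ge0$, $N\ge1$, and a real number $A\ge1$. We call them \emph{admissible} if
\begin{equation}\label{eq:adm}
\begin{gathered}
n^{-1}\le\delta\le n^{-\nu},\qquad A\vee N\le\log n,\qquad 2^J\le n,\\
p=1\ \text{ or }\ p\ge n^\nu,\qquad (p\Delta)\vee(\tau^2/p)\le Ah_1^2.
\end{gathered}
\end{equation}
Admissibility is assumed throughout Sections \ref{sec:hidden} and \ref{sec:est}. Constants may depend on $\nu$, but not on $\delta,p,J,N,A$. We write $H=4p\Delta$, so that $H\le n^{-c}$.

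\subsection{Thinned multiscale averages}
For $u\in[1,2]$, keep each positive index independently with probability $1/u$. The retained indices $0=S_0<S_1<\cdots$ have independent geometric gaps of mean $u$. Write $\mathsf P_u$ and $\mathsf E_u$ for their law and expectation, and let
\[
\Omega=\{S_k\le3k+\log^2n\ \text{ for all }k<p\}.
\]
For small $c>0$, the sequence $e^{c(S_k-3k)}$ is a supermartingale. Hence $\mathsf P_u(\Omega^c)\le e^{-c\log^2n}$ is negligible. On $\Omega$ we have $S_{p-1}\Delta\le H$.

For $0\le j\le m$ and $z\in\mathbb C$, define
\[
\overline X_j=\frac{2^j}p\sum_{0\le k<p2^{-j}}X_{S_k\Delta},\qquad
Z^X(z)=\overline X_0+\sum_{j=1}^mz^j(\overline X_j-\overline X_{j-1}),\qquad G(z)=\Kh(Z^X(z)).
\]
The polynomial $Z^X$ passes from the full average at $z=0$ to the single value $X_0$ at $z=1$. Let
\[
\mathsf T_JG=\sum_{k=0}^J\frac{G^{(k)}(0)}{k!},\qquad R=G(1)-\mathsf T_JG.
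\]
Thus $R$ is the error made when $\Kh(X_0)$ is replaced by $\mathsf T_JG$. It vanishes if $p=1$.

\begin{lemma}\label{lem:env}
Let $M\ge2$ and $\Pi(x)=\prod_ih_i^{-1}(1+|x_i|/h_i)^{-M}$. Suppose that $|b(0)|$ and the Lipschitz constant of $b$ are bounded by a fixed constant. Then, for $S\in\Omega$ and $x\in\R^d$,
\[
\E^b_x|R|^2\le C_M\,C^A\,2^{-(1-\nu)J}\,\Pi(x)^2e^{|x|/L},
\]
where $C$ does not depend on $M$. For $b=0$ the factor $e^{|x|/L}$ can be omitted.
\end{lemma}

\subsection{Extrapolation in the thinning parameter}
A mean gap $u=0$ would freeze the path and give $R=0$. We extrapolate to this value from the nodes $u_l=1+l/N$, $0\le l\le N$. The Lagrange weights $c_l=\prod_{k\ne l}(N+k)/(k-l)$ satisfy
\begin{equation}\label{eq:lagr}
\sum_lc_lu_l^k=\ind_{k=0}\quad(0\le k\le N),\qquad\sum_l|c_l|\le\frac{(4N)^N}{N!}\le(4e)^N.
\end{equation}

\begin{proposition}\label{prop:key}
Let $b\in\Sigma$, and let $\Lambda\ge1/h_1$ satisfy $4p\Delta\Lambda^2\le N$. Then
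\[
\Big|\sum_{l=0}^Nc_l\,\mathsf E_{u_l}\big[\ind_\Omega\,\E^bR\big]\Big|\le\mathcal B+Cn^{-2},
\qquad
\mathcal B=C^{A+N}2^{-(1-\nu)J/2}\Lambda^{-2\beta}+n^C\Big(\frac{Cp\Delta\Lambda^2}N\Big)^N.
\]
\end{proposition}

We shall take $\Lambda^{-2}$ close to the window length $p\Delta$. The first term of $\mathcal B$ is then about $2^{-J/2}(p\Delta)^\beta$. The corresponding bias in \cite{MS} is $(p\Delta)^{\beta/2}$.

\section{Estimation of the invariant measure}\label{sec:est}

\subsection{Construction of the estimator}
Define $\overline Y_j$ and $Z^Y(z)$ as above, with $Y_{S_k}$ in place of $X_{S_k\Delta}$. The errors $\overline Y_j-\overline X_j$ have covariances $2^{j\wedge j'}(\tau^2/p)I_d$, and hence independent increments in $j$. For all $z\in\mathbb C$ and $\omega\in\R^d$, it follows that
\[
\E\,e^{\ii\omega\cdot(Z^Y(z)-Z^X(z))}=e^{-s(z)|\omega|^2/2},\qquad s(z)=\frac{\tau^2}p\Big(1+\sum_{j=1}^m2^{j-1}z^{2j}\Big).
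\]
Introduce
\[
\Kh^s(y)=\frac1{(2\pi)^d}\int e^{\ii\omega\cdot y+s|\omega|^2/2}\prod_i\widehat K(h_i\omega_i)\,d\omega,\qquad\widehat G(z)=\Kh^{s(z)}(Z^Y(z)).
\]
For fixed $S$ we have $\E[\widehat G(z)\mid X]=G(z)$. By Cauchy's formula,
\begin{equation}\label{eq:unb}
\E[\mathsf T_J\widehat G\mid X]=\mathsf T_JG.
\end{equation}
The statistic
\[
U_0=\sum_{l=0}^Nc_l\,\mathsf E_{u_l}\big[\ind_\Omega\,\mathsf T_J\widehat G\big]
\]
is a deterministic function of $Y_0,\dots,Y_{4p}$. Let $U_k$ be the same function of $Y_{8kp},\dots,Y_{8kp+4p}$. Our estimator is
\begin{equation}\label{eq:est}
\widehat\mu=\frac1{n_p}\sum_{k=0}^{n_p-1}U_k,\qquad n_p=\lfloor n/(8p)\rfloor.
\end{equation}

\subsection{Properties of the estimator}
Set $\gamma=\sum_{i\ge3}1/\alpha_i$, with $\gamma=0$ if $d\le2$. Let $\varsigma=1$ if $d\ge3$ and $\alpha_2=\alpha_3$, and let $\varsigma=\log T$ otherwise.

\begin{proposition}\label{prop:bv}
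For $b\in\Sigma$ and $\Lambda$ as in Proposition \ref{prop:key},
\[
|\E^b\widehat\mu-\mu^b(0)|\le C\delta+\mathcal B\,\ind_{p>1},\qquad
\Var^b(\widehat\mu)\le C^{A+N}2^{(1+\nu)J}\frac{\varsigma}{T\delta^\gamma}.
\]
If $p=1$, no choice of $\Lambda$ is needed.
\end{proposition}

Increasing $J$ therefore trades the bias due to the drift against variance, without changing the bandwidth.

\section{Risk bounds and hyper-parameter choice}\label{sec:rates}

\subsection{Upper bounds}
Define
\begin{equation}\label{eq:rates}
v_n=\Big(\frac\varsigma T\Big)^{\frac2{2+\gamma}},\qquad
e_n=\Big(\frac\eps{\log n}\Big)^{\alpha_1},\qquad
r_n=\Big(\frac{\eps^{4\beta}}T\Big)^{\frac2{4+\gamma+4\beta/\alpha_1}}.
\end{equation}
The first is the noise-free rate, called $v_n^{HF}$ in \cite{MS}.

\begin{theorem}\label{th:upper}
Assume \eqref{eq:regime} and let $\eta>0$.
\begin{enumerate}
\item[(a)] The estimator \eqref{eq:est} can be tuned so that $\mathcal R(\widehat\mu)\lesssim e_n+n^\eta(v_n+r_n)$.
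\item[(b)] If $v_n\ge n^\eta(e_n+r_n)$, it can be tuned so that $\mathcal R(\widehat\mu)\lesssim v_n$.
\end{enumerate}
\end{theorem}

In (a), $A$ and $N$ are small multiples of $\log n$, and $J$ is nearly as large as the variance allows. In (b), $A=1$, $J=0$ and $N$ is a constant. The exact choices are given in Appendix \ref{app:upper}.

To compare with \eqref{eq:MS}, put $\vartheta=(2+\gamma)/(4+\gamma+4\beta/\alpha_1)$. Then
\begin{equation}\label{eq:geom}
r_n=\big(T^{-\frac2{2+\gamma}}\big)^\vartheta\,\bar r_n^{\,1-\vartheta}\le v_n\vee\bar r_n,
\qquad\bar r_n=(\tau^2\Delta)^{\frac{2\alpha_1\beta}{\alpha_1+2\beta}}.
\end{equation}
The quantity $\bar r_n$ is the noise term of \eqref{eq:MS} with $\beta$ replaced by $2\beta$. If $\beta<\alpha_1$, both $e_n$ and $\bar r_n$ are smaller than that term by a power of $n$.

\subsection{Lower bounds}
In this subsection, $L$ exceeds a constant depending only on $d$ and the smoothness indices.

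\begin{theorem}\label{th:lower}
If \eqref{eq:regime} holds and $\alpha_1>2$, then $\mathcal R_n^*\gtrsim e_n$.
\end{theorem}

Up to logarithms, $v_n$ and $e_n$ cross at the horizon $T^*=\eps^{-\alpha_1(1+\gamma/2)}$.

\begin{corollary}\label{cor}
Assume \eqref{eq:regime} and $\alpha_1>2$, and let $\eta>0$.
\begin{enumerate}
\item[(a)] If $T\ge n^\eta\,T^*\eps^{-(\alpha_1-2\beta)_+}$, then $\mathcal R_n^*\asymp(\tau^2\Delta/\log^2n)^{\alpha_1/2}$.
\item[(b)] If $\beta\ge\alpha_1/2$, then $\mathcal R^*_n\lesssim n^\eta(v_n+e_n)$ in all cases, and $\mathcal R_n^*\lesssim v_n$ when $T\le n^{-\eta}T^*$.
\end{enumerate}
\end{corollary}

The condition on $\beta$ in (b) cannot be weakened.

\begin{theorem}\label{th:threshold}
Let $d\ge2$ and $\alpha_1=\dots=\alpha_d=\alpha>2\beta$. There is a non-empty open subset of $\{(\theta,\kappa):0<2\kappa<\theta<1\}$ on which, for $\Delta=n^{-\theta}$ and $\tau=n^{-\kappa}$,
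\[
\mathcal R_n^*\gtrsim\Big(\frac{\tau^4}n\Big)^{\frac{2\alpha}{2\alpha+d+4}}\ge n^c\,(v_n+e_n)
\]
for some $c=c(\theta,\kappa)>0$.
\end{theorem}

\section{Concluding remarks}\label{sec:remarks}

\subsection*{Comments on the convergence rate}
Take $d=2$, $\tau=1$, isotropic smoothness $\alpha$ and a Lipschitz drift, so that $\beta=2$. Corollary \ref{cor}(a) gives the following comparison.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
$\alpha$ & horizon & bound \eqref{eq:MS} & minimax risk\\\hline
$3$ & $T\ge n^\eta\Delta^{-3/2}$ & $\Delta^{6/5}$ & $\Delta^{3/2}/\log^3n$\\
$4$ & $T\ge n^\eta\Delta^{-2}$ & $\Delta^{4/3}$ & $\Delta^2/\log^4n$\\
$10$ & $T\ge n^\eta\Delta^{-8}$ & $\Delta^{5/3}$ & $\Delta^5/\log^{10}n$
\end{tabular}
\end{center}

\subsection*{Fully isotropic case}
Let $d\ge2$ and $\alpha>2$. By Corollary \ref{cor} and Theorem \ref{th:threshold}, the bound $\mathcal R_n^*\le n^{o(1)}(v_n+e_n)$ holds in every regime \eqref{eq:regime} if and only if $\beta\ge\alpha/2$.

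\subsection*{Open questions}
When $\beta<\alpha_1/2$ and $r_n$ dominates, we do not determine the minimax exponent, and we do not claim that $r_n$ is optimal. Where two of the rates cross, Theorem \ref{th:upper} loses a factor $n^\eta$. The estimator uses the smoothness indices, and we have not studied adaptation or numerical performance.

\begin{thebibliography}{99}
\bibitem{AG1} C. Amorino and A. Gloter. Minimax rate of estimation for invariant densities associated to continuous stochastic differential equations over anisotropic H\"older classes. arXiv:2110.02774.
\bibitem{AG2} C. Amorino and A. Gloter. Estimation of the invariant density for discretely observed diffusion processes: impact of the sampling and of the asynchronicity. arXiv:2203.01055.
\bibitem{CS} J. R. Cook and L. A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Amer. Statist. Assoc.} 89, 1994.
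\bibitem{DR} A. Dalalyan and M. Rei\ss. Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. \emph{Probab. Theory Related Fields} 137, 2007.
\bibitem{DP} C. Daskalakis and Q. Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. \emph{COLT}, 2017.
\bibitem{Fan} J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1991.
\bibitem{GLU} A. Greenleaf, M. Lassas and G. Uhlmann. On nonuniqueness for Calder\'on's inverse problem. \emph{Math. Res. Lett.} 10, 2003.
\bibitem{He} L. Heinrich. A method for the derivation of limit theorems for sums of $m$-dependent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 60, 1982.
\bibitem{JLMPV} J. Jacod, Y. Li, P. Mykland, M. Podolskij and M. Vetter. Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Process. Appl.} 119, 2009.
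\bibitem{MS} R. Maillet and G. Szymanski. Estimation of the invariant measure of a multidimensional diffusion from noisy observations. arXiv:2404.12181.
\bibitem{MK} A. Majda and P. Kramer. Simplified models for turbulent diffusion: theory, numerical modelling, and physical phenomena. \emph{Phys. Rep.} 314, 1999.
\bibitem{MPZ} S. Menozzi, A. Pesce and X. Zhang. Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. \emph{J. Differential Equations} 272, 2021.
\bibitem{SC} L. A. Stefanski and R. J. Carroll. Deconvoluting kernel density estimators. \emph{Statistics} 21, 1990.
\bibitem{St} C. Strauch. Adaptive invariant density estimation for ergodic diffusions over anisotropic classes. \emph{Ann. Statist.} 46, 2018.
\bibitem{Ta} G. I. Taylor. Dispersion of soluble matter in solvent flowing slowly through a tube. \emph{Proc. Roy. Soc. A} 219, 1953.
\bibitem{Ts} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
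\bibitem{Zh} L. Zhang. Efficient estimation of stochastic volatility using noisy observations: a multi-scale approach. \emph{Bernoulli} 12, 2006.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:env}}\label{app:env}

We may take $M$ to be an integer. Integrating by parts $M$ times in each frequency variable gives, for $x\in\R^d$, $\zeta\in\mathbb C^d$ and $s\in\mathbb C$,
\begin{equation}\label{eq:PW}
|\Kh^s(x+\zeta)|\le C_M\Pi(x)\exp\big(C|\zeta|/h_1+C|s|/h_1^2\big),
\end{equation}
where $C$ depends only on $d$.

Let $X_0=x$ and $|z|\le2^{(1-\nu)/2}$. We have $Z^X(z)-x=\sum_j(z^j-1)(\overline X_j-\overline X_{j-1})$. On $\Omega$, the $j$-th difference uses only times up to $t_j=\Delta(6p2^{-j}+\log^2n)$. If $p>1$, then $p\ge n^\nu$, and so
\[
\sum_{j=1}^m2^{(1-\nu)j/2}\sqrt{t_j}\lesssim\sqrt{p\Delta}\,(1+p^{-\nu/2}\log n)\lesssim\sqrt H.
\]
By Gronwall's lemma, $\sup_{s\le t}|X_s-x|\lesssim t(1+|x|)+\sup_{s\le t}|W_s|$ for $t\le1$. Hence $|Z^X(z)-x|$ is at most $CH(1+|x|)$ plus a variable of sub-Gaussian norm $C\sqrt H$. Since $H\le4Ah_1^2$ and $Ah_1\to0$, for every fixed $C'$ we get
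\begin{equation}\label{eq:expm}
\E_x^b\exp\big(C'|Z^X(z)-x|/h_1\big)\le C^Ae^{|x|/L}.
\end{equation}
The last factor is absent if $b=0$. By \eqref{eq:PW} with $s=0$, we obtain $\E_x^b|G(z)|^2\le C_MC^A\Pi(x)^2e^{|x|/L}$. Cauchy's formula on $|z|=2^{(1-\nu)/2}$ bounds the $L^2$ norm of the $k$-th Taylor coefficient by $2^{-(1-\nu)k/2}$ times the square root of this quantity. Summing over $k>J$ proves the lemma. \qed

We shall also use that
\begin{equation}\label{eq:tail}
\sup_{|x|>1/2}\Pi(x)\le C_M\,n^{d/2-\nu M/\alpha_d}.
\end{equation}
Since $C^{A+N}2^J\le n^C$, Assumption \ref{as:2} shows that starting points outside $B_{1/2}$ contribute less than any prescribed power of $1/n$ once $M$ is large. We fix such an $M$.

\section{Proof of Proposition \ref{prop:key}}

We may assume $p\ge n^\nu$. Since $\sum|c_l|\le n^3$, errors that are $O(n^{-5})$ uniformly in $S\in\Omega$ can be discarded.

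\subsection{Reduction to multilinear Brownian functionals}
Multiply $b$ by a smooth cutoff supported in $B_1$ and equal to one on $B_{3/4}$. The result $\bar b$ satisfies $\|\bar b\|_{C^{\beta-1}(\R^d)}\le C$. Started in $B_{1/2}$, the solutions with drifts $b$ and $\bar b$ agree on $[0,H]$ outside an event of probability $Ce^{-c/H}$. By Lemma \ref{lem:env}, the Cauchy--Schwarz inequality and \eqref{eq:tail}, we may replace $\E^bR$ by $\int\mu^b(x)\E_x^{\bar b}R\,dx$.

For bounded Lipschitz vector fields $f_1,\dots,f_j$ and a bounded integrable function $f_0$, put
\begin{gather*}
I_0=1,\qquad I_r(t)=\int_0^tI_{r-1}(s)f_r(x+W_s)\cdot dW_s,\\
\mathsf B_S(f_0,\dots,f_j)=\int f_0(x)\,\E[R(x+W)I_j(H)]\,dx.
\end{gather*}
Here $R(x+W)$ is $R$ evaluated on the Brownian path started at $x$. It\^o's isometry and Lemma \ref{lem:env} give, on $\Omega$,
\begin{equation}\label{eq:multi}
|\mathsf B_S(f_0,\dots,f_j)|\le C^A2^{-(1-\nu)J/2}H^{j/2}\prod_{r=0}^j\|f_r\|_\infty.
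\end{equation}
Expanding the Girsanov density in iterated integrals, we find
\[
\int\mu^b(x)\E_x^{\bar b}R\,dx=\sum_{j\ge0}\mathsf B_S(\mu^b,\underbrace{\bar b,\dots,\bar b}_j).
\]
Since $H\le n^{-c}$, we may keep only the terms $j\le j_0$, for a constant $j_0$.

\subsection{Terms with at least two rough factors}
Let $\mathcal P_\Lambda$ be convolution with $\prod_i\Lambda K(\Lambda x_i)$. Split each argument $f$ into a smooth part $\mathcal P_\Lambda f$ and a rough part $f^\sharp=f-\mathcal P_\Lambda f$. All moments of $K$ of positive order vanish. Smoothing one coordinate at a time therefore gives
\[
\|(\mu^b)^\sharp\|_\infty\lesssim\Lambda^{-\alpha_1}\le\Lambda^{-\beta},\qquad
\sqrt H\,\|\bar b^\sharp\|_\infty\lesssim\sqrt H\Lambda^{1-\beta}\le\sqrt N\Lambda^{-\beta}.
\]
By \eqref{eq:multi}, a term with at least two rough arguments is at most $C^AN2^{-(1-\nu)J/2}\Lambda^{-2\beta}$. There are boundedly many such terms. Together with \eqref{eq:lagr}, this gives the first term of $\mathcal B$.

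\subsection{Terms with one rough factor}
For a fixed path $W$, the function $x\mapsto R(x+W)$ is a Schwartz function with spectrum in $[-\Lambda,\Lambda]^d$. Its product with at most $j_0$ translates of smooth parts has spectrum in $[-(j_0+1)\Lambda,(j_0+1)\Lambda]^d$. Let $\Lambda'=2(j_0+2)\Lambda$. The multiplier of $\mathcal P_{\Lambda'}$ equals one on this cube. So the integral in $x$ of that product against a translate of $f^\sharp$ is unchanged when $f^\sharp$ is replaced by $\mathcal P_{\Lambda'}f^\sharp$.

Apply this to the Riemann sums for $I_j(H)$, which converge in $L^2$ uniformly in $x$. It follows that the same replacement can be made in $\mathsf B_S$ when exactly one argument is rough.

In every remaining term, we may thus assume that all the $f_r$ have spectrum in $[-\Lambda',\Lambda']^d$, that $\|f_r\|_\infty\le C$, and that $\|f_0\|_1\le C$.

\subsection{Analyticity of the band-limited terms}
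Write $Z^X(z)=\sum_{k<p}w_k(z)X_{S_k\Delta}$. The weights do not depend on $S$ and sum to one. They satisfy $\sum_k|w_k(z)|\le2$ if $|z|=\frac12$ or $z=1$. Fourier inversion and Cauchy's formula on $|z|=\frac12$ give
\begin{equation}\label{eq:mix}
R=\int e^{\ii\omega\cdot Z^X(z)}\,\mathfrak m_1(d\omega)\,\mathfrak m_2(dz).
\end{equation}
Here $\mathfrak m_1$ is carried by $[-\Lambda,\Lambda]^d$ and $\mathfrak m_2$ by $\{|z|=\frac12\}\cup\{1\}$. Both have total variation at most $n^C$, and $\mathfrak m_2$ has total mass zero.

Fix $(\omega,z)$ and put $\pi_k=\omega\sum_{l\ge k}w_l(z)$, so that $|\pi_k|\le C\Lambda$. Let $\pi(t)=\pi_k$ on $(S_{k-1}\Delta,S_k\Delta]$. On the path $x+W$, the exponential in \eqref{eq:mix} equals $\exp(\ii\omega\cdot x+\ii\int_0^{S_{p-1}\Delta}\pi\cdot dW)$.

Consider the Banach space of tuples $g=(g_0,\dots,g_j)$ of bounded continuous functions, where $g_r$ has spectrum in $[-(j-r)\Lambda',(j-r)\Lambda']^d$, with the supremum norm. On this space define
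\[
(\mathcal A_kg)_r=\tfrac12(\nabla+\ii\pi_k)\cdot(\nabla+\ii\pi_k)g_r+f_{r+1}\cdot(\nabla+\ii\pi_k)g_{r+1},
\]
the last term being absent for $r=j$. Bernstein's inequality for band-limited functions gives $\|\mathcal A_k\|\le C\Lambda^2$. Let $g(t)$ solve $\partial_tg=-\mathcal A_kg$ on the $k$-th interval, with terminal value $\mathbf e=(0,\dots,0,1)$ at time $S_{p-1}\Delta$. By It\^o's formula,
\[
e^{\ii\int_0^t\pi\cdot dW}\sum_{r=0}^jI_r(t)\,g_r(t,x+W_t)
\]
is a martingale. Since $I_j$ is also a martingale, on $\Omega$ we obtain
\begin{equation}\label{eq:prod}
\mathsf B_S=\iiint f_0(x)e^{\ii\omega\cdot x}\Big[\prod_{k=1}^{p-1}e^{(S_k-S_{k-1})\Delta\mathcal A_k}\,\mathbf e\Big]_0(x)\,dx\,\mathfrak m_1(d\omega)\,\mathfrak m_2(dz),
\end{equation}
with the factors ordered from left to right.

Use \eqref{eq:prod} to define $\mathsf B_S$ outside $\Omega$ too. Note that $\Delta\Lambda^2\le N/p\to0$. Hence
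\[
\mathsf E_u|\mathsf B_S|^2\le n^C\,\mathsf E_ue^{C\Delta\Lambda^2S_{p-1}}\le n^Ce^{CN}\le n^{C'},
\]
so removing $\ind_\Omega$ causes a negligible error. The gaps are independent, and summing a geometric series gives
\[
\mathsf E_ue^{(S_k-S_{k-1})\Delta\mathcal A_k}=\big(I+u(e^{-\Delta\mathcal A_k}-I)\big)^{-1}.
\]
Let $\varrho=N/(p\Delta\Lambda^2)\ge4$. For complex $|u|\le\varrho$ we have $\|u(e^{-\Delta\mathcal A_k}-I)\|\le CN/p$, so the inverse exists and has norm at most $e^{CN/p}$. Thus $\Phi(u)=\mathsf E_u\mathsf B_S$ extends analytically to this disc, with $|\Phi|\le n^Ce^{CN}$.

At $u=0$ the operator product is the identity. The integrand then does not depend on $z$, so $\Phi(0)=0$. By \eqref{eq:lagr} and Cauchy's estimates,
\[
\Big|\sum_lc_l\Phi(u_l)\Big|\le(4e)^Nn^Ce^{CN}\sum_{k>N}(2/\varrho)^k\le n^C(C/\varrho)^N.
\]
This is the second term of $\mathcal B$. \qed

\section{Proof of Proposition \ref{prop:bv}}

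\subsection{Bias}
By \eqref{eq:unb} and stationarity,
\[
\E^b\widehat\mu=(\Kh*\mu^b)(0)\sum_lc_l\mathsf P_{u_l}(\Omega)-\sum_lc_l\mathsf E_{u_l}[\ind_\Omega\E^bR].
\]
The first sum equals one up to a negligible error. Moreover $|(\Kh*\mu^b)(0)-\mu^b(0)|\lesssim\sum_ih_i^{\alpha_i}=d\delta$. Proposition \ref{prop:key} bounds the second sum, which is zero when $p=1$.

\subsection{Variance}
On the circle $|z|=2^{-(1+\nu)/2}$, both $|s(z)|$ and the second moment of the Gaussian vector $Z^Y(z)-Z^X(z)$ are at most $C\tau^2/p\le CAh_1^2$. Combining \eqref{eq:PW}, \eqref{eq:expm}, Cauchy's formula on this circle and \eqref{eq:lagr}, we get
\[
\E^b_xU_0^2\le\Gamma^2\,\Pi(x)^2e^{|x|/L},\qquad\Gamma^2=C^{A+N}2^{(1+\nu)J}.
\]
Block $k$ occupies the time interval $[2kH,(2k+1)H]$. By \eqref{eq:tail}, we may replace $U_k$ by $U_k'=U_k\ind\{|X_{2kH}|\le\frac12\}$, at a cost $O(n^{-2})$ in $L^2$. Put $\varpi(t)=\prod_i(h_i\vee\sqrt{t\wedge1})^{-1}$. Since $\mu^b\le L$,
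\[
\E^b|U_0'|\lesssim\Gamma,\qquad\E^b|U_0'|^2\lesssim\Gamma^2\varpi(0).
\]
We now split the covariances as in \cite{DR,AG1}. Integrating \eqref{eq:heat} coordinate by coordinate gives $\|P_t^b\Pi\|_\infty\lesssim\varpi(t)$. Different blocks use different noise variables. The Markov property and Assumption \ref{as:2} therefore yield, for $k\ge1$,
\[
|\Cov(U_0',U_k')|\lesssim\Gamma^2\min\{\varpi(kH),\,n^{d/2}e^{-kH/L}\}.
\]
Use the first bound for $kH\le C\log n$ and the second beyond. For the diagonal term, $H\varpi(0)\le4Ah_1^2\varpi(0)\le4A\int_0^1\varpi$. As $n_pH\asymp T$, we arrive at
\[
\Var^b(\widehat\mu)\lesssim\frac{A\Gamma^2}T\Big(\int_0^1\varpi(t)\,dt+\log n\Big).
\]
The bound $\varpi(t)\le\delta^{-\gamma}(h_1^2\vee t)^{-1}$ gives $\int_0^1\varpi\lesssim\delta^{-\gamma}\log n$. If $d\ge3$ and $\alpha_2=\alpha_3$, we have the better bound
\[
\int_0^1\varpi\le\prod_{i\ge4}h_i^{-1}\int_0^\infty t^{-1/2}(h_3^2\vee t)^{-1}dt=4\delta^{-\gamma},
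\]
and $\log n\lesssim\delta^{-\gamma}$ in this case. Since $\log n\asymp\log T$, the proof is complete. \qed

\section{Proof of Theorem \ref{th:upper} and Corollary \ref{cor}}\label{app:upper}

It suffices to treat small $\eta$. Take $\nu=\eta/(8\alpha_1)$. For $\eta$ small we have $\nu\le a/2$, and the values of $\delta$ below lie in $[n^{-1},n^{-\nu}]$.

\subsection{Choice of the window}
In both parts we shall have $Ah_1^2\ge2\eps$. If $\tau^2\le Ah_1^2$, take $p=1$. Otherwise let $p$ be the smallest power of two that is at least $n^\nu\vee(\tau^2/(Ah_1^2))$. Both of these numbers are at most $\eps/\Delta$. Hence $p\Delta\le2\eps$, and the conditions on $p$ in \eqref{eq:adm} hold. When $p>1$, we also have $p\Delta\le2n^\nu\eps^2/h_1^2$. Set
\[
Q_1=T\delta^{2+\gamma},\qquad Q_2=\eps^{4\beta}\delta^{-2-4\beta/\alpha_1}.
\]
Then
\begin{equation}\label{eq:Q}
(p\Delta)^{2\beta}\lesssim n^{2\beta\nu}Q_2\delta^2\quad\text{if }p>1,\qquad\qquad Q_2\le n^{-2\eta}Q_1\quad\text{if }\delta^2\ge n^\eta r_n.
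\end{equation}

\subsection{Part (a)}
Take $N=\lceil c_1\log n\rceil$ and $A=c_2\log n$, with $c_2\le c_1/4$. First choose $c_1$ so that the factors $C^{A+N}$ in Propositions \ref{prop:key} and \ref{prop:bv} are at most $n^{\nu/2}$. Then choose $c_2$ so that $n^C(CA/N)^N\le n^{-2}$. Set
\[
\delta^2=(2/c_2)^{\alpha_1}e_n+n^\eta(v_n+r_n),\qquad\Lambda^2=\frac A{p\Delta}.
\]
Then $Ah_1^2\ge2\eps$, the number $\Lambda$ meets the conditions of Proposition \ref{prop:key}, and $n^\eta\le Q_1\le n$. Choose $J$ with $2^J\le n^{-\eta/2}Q_1<2^{J+1}$. Proposition \ref{prop:bv} and \eqref{eq:Q} give
\[
\frac{\Var^b(\widehat\mu)}{\delta^2}\lesssim n^{2\nu-\eta/2}\log n,\qquad
\frac{\mathcal B^2\ind_{p>1}}{\delta^2}\lesssim n^{(2+2\beta)\nu}2^{-J}Q_2+n^{-2}\lesssim n^{(2+2\beta)\nu-3\eta/2}+n^{-2}.
\]
Both ratios tend to zero, so $\mathcal R(\widehat\mu)\lesssim\delta^2$.

\subsection{Part (b)}
Take $\delta^2=v_n$, $A=1$, $J=0$ and $\Lambda^{-2}=n^\nu p\Delta$. The inequality $v_n\ge n^\eta e_n$ gives $\eps\le h_1^2n^{-8\nu}\log n$. Hence $h_1^2\ge2\eps$ and $\Lambda\ge1/h_1$. For a large constant $N$, the second term of $\mathcal B$ is $O(n^{-2})$. Here $Q_1=\varsigma$, so \eqref{eq:Q} gives
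\[
\mathcal B^2\ind_{p>1}\lesssim n^{4\beta\nu-2\eta}\varsigma\delta^2+n^{-4}\lesssim\delta^2.
\]
The variance is $O(\varsigma T^{-1}\delta^{-\gamma})=O(v_n)$. \qed

\subsection{Proof of Corollary \ref{cor}}
By \eqref{eq:rates}, $T^{-2/(2+\gamma)}=\eps^{\alpha_1}$ when $T=T^*$, and $r_n=\eps^{\alpha_1}$ when $T=T^*\eps^{2\beta-\alpha_1}$. Under the condition in (a), it follows that $v_n+r_n\le n^{-c}e_n$. Theorem \ref{th:upper}(a), used with a smaller $\eta$, and Theorem \ref{th:lower} then give the claim.

If $2\beta\ge\alpha_1$, then $\bar r_n\lesssim\eps^{\alpha_1}$, so \eqref{eq:geom} and Theorem \ref{th:upper}(a) give the first claim of (b). If also $T\le n^{-\eta}T^*$, then \eqref{eq:geom} gives $e_n+r_n\le n^{-c}v_n$, and Theorem \ref{th:upper}(b) applies. \qed

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

Two standard facts are used here and in Appendix \ref{app:thr}. First, if two drifts in $\Sigma$ give laws of the data at total variation distance at most $\frac12$, then $\mathcal R_n^*$ is at least a constant times the squared difference of the two values $\mu^b(0)$ \cite[Chapter 2]{Ts}.

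Second, let $b=\frac12\nabla\log\mu+\bu$, where $\bu$ is smooth and compactly supported, $\nabla\cdot(\mu\bu)=0$, and $\mu(x)e^{|x|^2}$ is bounded above and below by positive constants. Then $\mu$ is invariant, and it inherits a Poincar\'e inequality from the Gaussian law. Since $\frac d{dt}\|P_t^bf\|_{L^2(\mu)}^2=-\|\nabla P_t^bf\|_{L^2(\mu)}^2$, Assumption \ref{as:2} holds with a constant that does not depend on $\bu$.

\subsection{The two hypotheses}
As in classical deconvolution \cite{Fan}, we use an oscillating perturbation. For a large constant $C_0$, let
\[
q^2=C_0\eps^{-1}\log n,\qquad U(y)=q^{-\alpha_1}\psi(y)\cos(qy),
\]
where $\psi$ is a real Schwartz function with spectrum in $[-1,1]$ and $\psi(0)=1$. Take $b_\pm(x)=-x\pm(U'(x_1),0,\dots,0)$. The invariant densities are
\[
\mu_\pm(x)=z_\pm^{-1}\pi^{-d/2}e^{-|x|^2\pm2U(x_1)},
\]
and $z_\pm=1+o(q^{-\alpha_1})$ by the Riemann--Lebesgue lemma. Since $\|U\|_{C^{\alpha_1}}$ is bounded independently of $q\ge1$, both drifts are in $\Sigma$. Also $|\mu_+(0)-\mu_-(0)|^2\asymp q^{-2\alpha_1}\asymp e_n$. The last $d-1$ coordinates are independent of the first and have the same law under both hypotheses, so we may take $d=1$.

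By the formulas of Girsanov and It\^o, the density of the path with respect to the stationary Ornstein--Uhlenbeck law is $z_\pm^{-1}e^{F_\pm(X)}$, where
\[
F_\pm(X)=\pm\Big(U(X_0)+U(X_T)-\int_0^TV(X_t)\,dt\Big)-\frac12\int_0^TU'(X_t)^2dt,\qquad V(y)=\tfrac12U''(y)-yU'(y).
\]
Let $\mathcal Z_\pm=\E_{\rm OU}[e^{F_\pm}\mid Y]$. It suffices to show that $\mathcal Z_+/\mathcal Z_-\to1$ uniformly in $Y$.

\subsection{The conditional Gaussian law}
Under the reference law and given $Y$, the path is its conditional mean plus a centred Gaussian process $\zeta$. The law of $\zeta$ is the reference law tilted by $\exp(-\sum_i\zeta_{i\Delta}^2/(2\tau^2))$. Its Cameron--Martin norm is
\[
\|g\|^2=2g(0)^2+\int_0^T(g'+g)^2+\tau^{-2}\sum_ig(i\Delta)^2.
\]
Given times $t_1,\dots,t_j$, take $g(t)=(1-\min_l|t-t_l|/\eps)_+$. Since $\Delta\le\eps$, we have $\|g\|^2\le Cj/\eps$. Therefore, for all real $\omega_l$,
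\begin{equation}\label{eq:CR}
\Var\Big(\sum_l\omega_l\zeta_{t_l}\Big)\ge\frac{(\sum_l\omega_lg(t_l))^2}{\|g\|^2}\ge\frac{c\eps}j\Big(\sum_l\omega_l\Big)^2.
\end{equation}

The conditional expectation of the future part of the tilt, given the current position, is a centred Gaussian function of that position. Doob's transform thus gives $d\zeta_t=-k(t)\zeta_tdt+dW'_t$, with $W'$ a Brownian motion and $k\ge1$ deterministic. Let $w=\log^2n$. Put $\zeta_t'=\zeta_t$ for $t\le w$, and $\zeta'_t=\int_{t-w}^te^{-\int_s^tk}\,dW'_s$ for $t>w$. Then $\sup|\zeta-\zeta'|\le e^{-w}\sup|\zeta|$. By Gaussian concentration, $\mathbb P(\sup|\zeta|>n)\le e^{-cn^2}$.

The functionals $F_\pm$ are bounded by $n$ and are $n^C$-Lipschitz for the supremum norm. So replacing $\zeta$ by $\zeta'$ changes $\mathcal Z_\pm$ by a factor $1+o(1)$, uniformly in $Y$. We make this replacement.

\subsection{Comparison of the likelihoods}
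Cut $[0,T]$ into intervals of length between $w$ and $2w$. Factor $e^{F_\pm}=\prod_i(1+f_i^\pm)$ accordingly, placing the endpoint terms in the first and last factors. Given $Y$, each sequence $(f_i^\pm)_i$ is $1$-dependent. The Fourier transforms of $U$, $V$ and $U'^2$ have $L^1$ norms $O(q^{2-\alpha_1})$. As $\alpha_1>2$, we get $|f_i^\pm|\le\rho:=n^{-c_3}$, with $c_3>0$ independent of $C_0$.

Let $m_{i,k}^\pm=\E[f_i^\pm\cdots f_{i-k+1}^\pm\mid Y]$, and fix $k_0$ with $\rho^{k_0}\le n^{-3}$. We claim that
\begin{equation}\label{eq:mom}
|m_{i,k}^+-m_{i,k}^-|\lesssim n^{-3}\qquad(k\le k_0).
\end{equation}
In these moments we may return to $\zeta$, at negligible cost. Expand the exponentials up to total degree $k_0$, with error $O(n^{-3})$. Only monomials with an odd number of factors $U$ or $V$ contribute to the difference. The spectra of $U$ and $V$ lie within distance $1$ of $\pm q$, and that of $U'^2$ lies within distance $2$ of $\{0,\pm2q\}$. Each such monomial is therefore a mixture, of bounded total variation, of exponentials $\exp(\ii\sum_{l\le j}\omega_lX_{t_l})$ with $j\le k_0$ and $|\sum_l\omega_l|\ge q/2$. By \eqref{eq:CR}, its conditional expectation is $O(n^{-cC_0/k_0})$. This proves \eqref{eq:mom} for $C_0$ large.

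We finish with a recursion for $1$-dependent variables, in the spirit of \cite{He}. Omit the signs and write $Z_i=\E[\prod_{j\le i}(1+f_j)\mid Y]$, with $Z_0=Z_{-1}=1$. Expand the product and sort the terms by the length of the final run of factors $f_j$. This gives $Z_i=Z_{i-1}+\sum_{k=1}^im_{i,k}Z_{i-k-1}$. The ratios $y_i=Z_i/Z_{i-1}$ lie in $[1-\rho,1+\rho]$ and satisfy
\[
y_i=1+\sum_{k=1}^i\frac{m_{i,k}}{y_{i-1}\cdots y_{i-k}}.
\]
Using \eqref{eq:mom} and $|m_{i,k}|\le\rho^k$, we obtain $|y_i^+-y_i^-|\le Cn^{-3}+C\rho\max_{j<i}|y_j^+-y_j^-|$. All these differences are therefore $O(n^{-3})$. There are at most $n$ intervals, so $\mathcal Z_+/\mathcal Z_-\to1$ uniformly in $Y$. \qed

\section{Proof of Theorem \ref{th:threshold}}\label{app:thr}

\subsection{Outline and choice of the regime}
We add a bump to the density and compensate for it by fast shear flows, which do not change the density. Seen through the noise, the total effect is a small change in the covariance of the measurement errors. This is much harder to detect than the bump alone.

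Put
\[
\ell=(\tau^4/n)^{1/(2\alpha+d+4)},\qquad\sigma=\tau/\sqrt\Delta=n^{s_1},\qquad\lambda=\ell/\sqrt\Delta=n^{s_2}.
\]
The map $(\theta,\kappa)\mapsto(s_1,s_2)$ is an affine bijection, which vanishes at $\theta=2\kappa=2/(2\alpha+d)$. Our open set is
\[
0<s_1<s_0,\qquad s_1/2<s_2<2s_1/3,
\]
where $s_0=s_0(d,\alpha,\beta)$ is small. On this set, $\ell^2/\eps=\lambda^2/\sigma$ and $T\ell^{2\alpha+d-2}=\sigma^4/\lambda^6$ are positive powers of $n$. Thus $\ell^{2\alpha}\ge n^c(e_n+v_n)$, and it remains to prove that $\mathcal R^*_n\gtrsim\ell^{2\alpha}$.

Let $\delta=c_0\ell^\alpha$ and $\rho^2=\delta\lambda^2$, where $c_0\in(0,1)$ will be small. Then
\begin{equation}\label{eq:calib}
n\Delta^{d/2}\rho^4\lambda^d\sigma^{-4}=c_0^2,\qquad\rho\le\sigma^{1+\alpha/2}\Delta^{\alpha/4}.
\end{equation}
In this appendix, exponents denoted by $C$ depend only on $d$. For small $s_0$, each quantity $\rho\sigma^C$ below is therefore at most $n^{-c}$.

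We measure time in units of $\Delta$ and space in units of $\sqrt\Delta$. The diffusion matrix is still the identity, the sampling step is $1$, and the noise has standard deviation $\sigma$.

\subsection{Second-order effect of a shear flow}
Let $\W$ be Wiener measure with Lebesgue initial distribution, and let $P_t$ be the heat semigroup. On $[0,k]$, with $k\le\lambda^3$, write
\[
I_1(\bu)=\int_0^k\bu(X_t)\cdot dX_t,\qquad I_2(\bu,\bu')=\int_0^k\Big(\int_0^t\bu(X_s)\cdot dX_s\Big)\bu'(X_t)\cdot dX_t.
\]
Call a smooth function \emph{regular} if, for each $r$, its partial derivatives of order $r$ are bounded by a constant $C_r$ independent of $n$ and $k$. A \emph{test function} is a regular $f(x_0,\dots,x_k)$, supported in $B_{5\lambda}^{k+1}$, that vanishes when $x_0$ or $x_k$ lies in $B_{2\lambda}$. Under $\W$ it is evaluated at $(X_0,\dots,X_k)$.

For a product $f=\prod_ig_i(x_i)$ and $i<t<i+1$, define the forward and backward functions
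\[
\ff_t=P_{t-i}\big(g_iP_1(g_{i-1}\cdots P_1g_0)\big),\qquad\bb_t=P_{i+1-t}\big(g_{i+1}P_1(g_{i+2}\cdots P_1g_k)\big).
\]
They satisfy $\ff_{i+}=g_i\ff_{i-}$ and $\bb_{i-}=g_i\bb_{i+}$. For a smooth symmetric matrix field $V$ supported in $B_\lambda$, put
\[
\mathsf D_V(f)=-\int_0^k\langle\nabla\ff_t,V\nabla\bb_t\rangle\,dt,\qquad
\mathsf N_V(f)=\sum_i\W\big[\nabla_i\cdot(V(x_i)\nabla_if)\big].
\]
The first is the first-order effect of adding $\nabla\cdot V\nabla$ to the generator. By the kernel theorem it extends to a distribution in $f$. Linear combinations of products are dense, so identities between such distributions need only be checked on products.

For orthonormal vectors $e,e'$ and a regular $\varphi$ supported in $B_\lambda$, the \emph{shear of wave number $q\ge\lambda$} is the divergence-free field
\[
\bu=e'\,\partial_e\Psi-e\,\partial_{e'}\Psi,\qquad\Psi(x)=\varphi(x)\cos(q\,e\cdot x).
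\]
Let $\mathsf e_1,\mathsf e_2$ be the first two basis vectors, and set $E=\mathsf e_2\mathsf e_2^\top-\mathsf e_1\mathsf e_1^\top$.

\begin{lemma}\label{lem:hom}
For every integer $M$, the following hold uniformly over test functions.
\begin{enumerate}
\item[(i)] $\W[fI_1(\bu)]=O(\lambda^Cq^{-M})$. The same bound holds for $\W[fI_2(\bu,\bu')]$ if $\bu'$ is a shear whose wave number is a fixed multiple of $q$ other than $q$.
\item[(ii)] There are distributions $\Gamma_j=\Gamma_j^{\varphi,e,e'}$, independent of $q$, such that
\[
\W[fI_2(\bu,\bu)]=\sum_{0\le j<M}q^{-j}\Gamma_j(f)+O(\lambda^Cq^{-M}).
\]
\item[(iii)] On test functions,
\[
\Gamma_0^{\varphi,e,e'}=\mathsf D_{\varphi^2e'e'^\top},\qquad
\Gamma_2^{\varphi,\mathsf e_2,\mathsf e_1}-\Gamma_2^{\varphi,\mathsf e_1,\mathsf e_2}=\mathsf D_{|\nabla\varphi|^2E}+\mathsf N_{\varphi^2E}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: existence of the expansion.}
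Split the time integrals into unit steps. There are $O(\lambda^6)$ steps or pairs of steps. For each, integrate out the grid variables other than the endpoints of the steps concerned. What remains of $f$ and of the other heat kernels is a regular function of at most four variables, each confined to $B_{5\lambda}$. Its Fourier transform, like that of $\varphi$, is bounded by $C_r\lambda^{4d}(1+|\omega|)^{-r}$ for every $r$.

It is therefore enough to treat products of plane waves $g_i$, allowing errors that grow polynomially in their frequencies. These frequencies, and those of $\varphi$, may be cut off smoothly at $\sqrt q$. The cost is $O(\lambda^Cq^{-M'})$ for any $M'$.

Write $\mathcal U=\bu\cdot\nabla$ and $\mathcal U'=\bu'\cdot\nabla$; these operators are antisymmetric. Duhamel's formula produces three kinds of terms:
\begin{gather*}
\int_0^1\langle P_sg_0,\mathcal UP_{1-s}g_1\rangle\,ds,\qquad
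-\iint_{0<s<t<1}\langle\mathcal UP_sg_0,P_{t-s}\,\mathcal U'P_{1-t}g_1\rangle\,ds\,dt,\\
-\int_0^1\!\!\int_0^1\langle P_r\,\mathcal UP_{1-r}g_0,\;g_1P_{r'}\,\mathcal U'P_{1-r'}g_2\rangle\,dr\,dr'.
\end{gather*}
They come from $I_1$, from $I_2$ within one step, and from $I_2$ on two adjacent steps. Two non-adjacent steps give a product of two terms of the first kind. After the cutoff, $\mathcal U$ shifts frequencies by $\pm qe+O(\sqrt q)$. Terms of the first kind therefore vanish. So do the others, unless the wave numbers agree and the two shifts have opposite signs. This proves (i).

In the remaining case, apply Plancherel's formula. A term of the second kind becomes an integral over frequencies of a polynomial of degree two in $q$, multiplied by
\[
\int_0^1e^{-r\chi}F(r)\,dr,\qquad\chi=\tfrac12|\zeta\pm qe|^2,\quad|\zeta|\le C\sqrt q.
\]
Here $F$ does not depend on $q$, and its derivatives on $[0,1]$ are polynomially bounded in the frequencies. A term of the third kind contains a product of two such integrals. Integration by parts expands each integral as $\sum_jF^{(j)}(0)\chi^{-j-1}$, to any order. In turn $\chi^{-1}$ expands in powers of $1/q$, starting with $2q^{-2}$. All coefficients and remainders are polynomially bounded in the frequencies. Integrating, and removing the cutoff from the coefficients, proves (ii).

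\emph{Step 2: two times in the same step.}
Take $f=\prod g_i$, with $g_0$ and $g_k$ vanishing near $B_\lambda$, and take $(e,e')=(\mathsf e_1,\mathsf e_2)$. Then
\[
\mathcal U=\tfrac12\sum_\pm e^{\pm\ii qx_1}\mathcal U_\pm,\qquad\mathcal U_\pm=\pm\ii q\varphi\partial_2+\mathcal J,\qquad\mathcal J=(\partial_1\varphi)\partial_2-(\partial_2\varphi)\partial_1.
\]
Two times $t-r/2$ and $t+r/2$ in the step $(i,i+1)$ contribute
\[
-\frac14\sum_\pm e^{-rq^2/2}\big\langle\mathcal U_\mp\ff_{t-r/2},\,e^{r(\pm\ii q\partial_1+\nabla^2/2)}\,\mathcal U_\pm\bb_{t+r/2}\big\rangle.
\]
By Step 1, the coefficients are found by Taylor expansion at $r=0$, using $\int_0^\infty r^je^{-rq^2/2}dr=j!(2/q^2)^{j+1}$. We have $\ff_{t-r/2}=\ff-\frac r4\nabla^2\ff+\cdots$ and $\bb_{t+r/2}=\bb-\frac r4\nabla^2\bb+\cdots$, where $\ff=\ff_t$ and $\bb=\bb_t$.

Put $y=\varphi\partial_2\ff$ and $z=\varphi\partial_2\bb$. At fixed $t$, the term of order $q^0$ is $-\langle y,z\rangle$, which gives $\Gamma_0$. The coefficient of $q^{-2}$ is
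\begin{align*}
&-\langle y,\nabla^2z\rangle+\tfrac12\langle\varphi\partial_2\nabla^2\ff,z\rangle+\tfrac12\langle y,\varphi\partial_2\nabla^2\bb\rangle\\
&-4\langle\partial_1y,\partial_1z\rangle+2\langle\partial_1y,\mathcal J\bb\rangle+2\langle\mathcal J\ff,\partial_1z\rangle-\langle\mathcal J\ff,\mathcal J\bb\rangle.
\end{align*}
The first line equals
\[
-\int\big(\varphi\nabla^2\varphi+\varphi\nabla\varphi\cdot\nabla\big)(\partial_2\ff\,\partial_2\bb)=\int|\nabla\varphi|^2\,\partial_2\ff\,\partial_2\bb.
\]
The second line equals $-\langle\mathcal S\ff,\mathcal S\bb\rangle$, where $\mathcal S=2\varphi\partial_1\partial_2+(\partial_1\varphi)\partial_2+(\partial_2\varphi)\partial_1$.

\emph{Step 3: contributions at the sampling times.}
The midpoint $t$ only ranges over $(i+r/2,i+1-r/2)$. This adds $q^{-2}\langle y,z\rangle$, evaluated at each end of the step. Two times on opposite sides of $i$ contribute, to leading order,
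\[
-\tfrac12q^2(2/q^2)^2\int\varphi^2g_i\,\partial_2\ff_{i-}\,\partial_2\bb_{i+}.
\]
Now write $\ff=\ff_{i-}$, $\bb=\bb_{i+}$ and $g=g_i$. The total coefficient of $q^{-2}$ at an interior time $i$ is
\[
\int\varphi^2\big[\partial_2\ff\,\partial_2(g\bb)+\partial_2(g\ff)\,\partial_2\bb-2g\,\partial_2\ff\,\partial_2\bb\big]
=\int\varphi^2\,\partial_2g\,\partial_2(\ff\bb)=-\int\ff\,\bb\,\partial_2(\varphi^2\partial_2g).
\]
The times $0$ and $k$ contribute nothing, because $g_0$ and $g_k$ vanish near the support of $\varphi$. Hence
\[
\Gamma_2^{\varphi,\mathsf e_1,\mathsf e_2}(f)=-\int_0^k\langle\mathcal S\ff_t,\mathcal S\bb_t\rangle\,dt-\mathsf D_{|\nabla\varphi|^2\mathsf e_2\mathsf e_2^\top}(f)-\mathsf N_{\varphi^2\mathsf e_2\mathsf e_2^\top}(f).
\]
The operator $\mathcal S$ is symmetric in the indices $1$ and $2$. Exchanging them and subtracting proves (iii).
\end{proof}

\subsection{A perturbation that imitates measurement noise}
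Fix $\psi_0\in C_c^\infty(B_{1/2})$ such that $U_0=(\partial_2^2-\partial_1^2)(\psi_0^2)$ satisfies $U_0(0)=1$. Put
\[
\psi=\psi_0(\cdot/\lambda),\qquad V=\psi^2E,\qquad\phi=\nabla\cdot V,\qquad U=\nabla\cdot\phi=\lambda^{-2}U_0(\cdot/\lambda).
\]

\begin{lemma}\label{lem:cloak}
For every $M\ge3$ there are divergence-free fields $\bu_\pm$, supported in $B_\lambda$, whose derivatives of order $r\ge0$ are $O(\sigma^{2+r})$, with the following property. Let
\[
\Theta=I_2(\bu_+,\bu_+)-I_2(\bu_-,\bu_-)+I_1(\tfrac12\nabla U).
\]
Then, uniformly over $k\le\lambda^3$ and test functions $f$,
\[
\W[fI_1(\bu_\pm)]=O(\sigma^{C-M}),\qquad\W[f\Theta]=\sum_i\W[V(X_i):D_i^2f]+O(\sigma^{C-M}).
\]
\end{lemma}

\begin{proof}
Let $V'$ be the symmetric part of the Jacobian matrix of $\phi$. A direct computation gives the commutator
\[
[\tfrac12\nabla^2,\phi\cdot\nabla]=\nabla\cdot V'\nabla-\tfrac12\nabla U\cdot\nabla.
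\]
For a product $f$, consider $t\mapsto\langle\ff_t,\phi\cdot\nabla\bb_t\rangle$. It vanishes at $0$ and $k$. Between integers its derivative is $\langle\ff_t,[\frac12\nabla^2,\phi\cdot\nabla]\bb_t\rangle$, and its jump at $i$ is $-\W[\phi(X_i)\cdot\nabla_if]$. Hence
\[
\sum_i\W[\phi(X_i)\cdot\nabla_if]=\mathsf D_{V'}(f)-\W[fI_1(\tfrac12\nabla U)].
\]
Since $\nabla\cdot V\nabla=V:D^2+\phi\cdot\nabla$, this can be rewritten as
\begin{equation}\label{eq:cov}
(\mathsf N_V-\mathsf D_{V'})(f)+\W[fI_1(\tfrac12\nabla U)]=\sum_i\W[V(X_i):D_i^2f].
\end{equation}

It remains to produce $\mathsf N_V-\mathsf D_{V'}$ with shears. By Lemma \ref{lem:hom}(iii),
\[
\mathsf N_V-\mathsf D_{V'}=\Gamma_2^{\psi,\mathsf e_2,\mathsf e_1}-\Gamma_2^{\psi,\mathsf e_1,\mathsf e_2}-\mathsf D_{V'+|\nabla\psi|^2E}.
\]
The last matrix field is a finite sum of fields $g\,e'e'^\top$, with fixed unit vectors $e'$ and regular functions $g$ supported in $B_{\lambda/2}$. Let $\chi$ be regular, supported in $B_\lambda$ and equal to one on $B_{\lambda/2}$. Then $4g=(g+\chi)^2-(g-\chi)^2$. So $\mathsf N_V-\mathsf D_{V'}$ is a fixed finite linear combination of distributions $\Gamma_j^{\varphi,e,e'}$ with $j\in\{0,2\}$.

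To each term $c\,\Gamma_j^{\varphi,e,e'}$ assign a set of $M$ positive integers $m$, using disjoint sets for different terms. By the Vandermonde determinant, there are constants $a_m$ with
\[
\sum_ma_mm^{-i}=c\,\ind_{i=j}\qquad(0\le i<M).
\]
Let $\bu_m$ be the shear with data $(\varphi,e,e')$ and wave number $m\sigma$, multiplied by $(|a_m|\sigma^j)^{1/2}$. Let $\bu_\pm$ be the sum, over all terms, of those $\bu_m$ with $\pm a_m>0$. Lemma \ref{lem:hom}(i) disposes of $I_1$ and of the cross terms in $I_2$. Lemma \ref{lem:hom}(ii) then gives
\[
\W\big[f\,(I_2(\bu_+,\bu_+)-I_2(\bu_-,\bu_-))\big]=(\mathsf N_V-\mathsf D_{V'})(f)+O(\sigma^{C-M}).
\]
Together with \eqref{eq:cov}, this proves the lemma.
\end{proof}

\subsection{The two hypotheses}
In the original units, fix a smooth positive density that is constant on $B_1$ and proportional to $e^{-|x|^2}$ outside $B_2$. Let $\mu_*$ be its rescaled version, and let $b_*=\frac12\nabla\log\mu_*$. On $B_{\Delta^{-1/2}}$, the density $\mu_*$ is a constant of order $\Delta^{d/2}$ and $b_*=0$. Define
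\[
b_-=b_*+\rho\bu_-,\qquad b_+=b_*+\tfrac12\rho^2\nabla U+\rho e^{-\rho^2U}\bu_+.
\]
The invariant densities are $\mu_-=\mu_*$ and $\mu_+\propto\mu_*e^{\rho^2U}$.

In the original units, $\rho^2U$ becomes $\delta U_0(\cdot/\ell)$, which is bounded in $C^\alpha$. The normalizing constant is $1+O(\delta\ell^d)$. Hence the two densities differ at the origin by an amount of order $\delta$. By \eqref{eq:calib}, the non-reversible parts of the drifts have $C^{\beta-1}$ norm, in the original units, at most
\[
C_M\,\rho\,\sigma^{\beta+1}\Delta^{-\beta/2}\le C_M\,\sigma^{2+\beta+\alpha/2}\Delta^{(\alpha-2\beta)/4}.
\]
This tends to zero for small $s_0$, \emph{because $\alpha>2\beta$}. By the second fact in Appendix \ref{app:lower}, both drifts belong to $\Sigma$, whatever the fixed value of $M$. It remains to show that the laws of the data are close.

\subsection{Reduction to one cycle}
Let $\pi=\pi_0(\cdot/\lambda)$, where $\pi_0\in C_c^\infty(B_5)$ takes values in $[0,1]$ and equals one on $B_4$. Independently given the path, declare time $i$ \emph{hidden} with probability $\pi(X_i)$, and \emph{revealed} otherwise. A \emph{cycle} runs from one revealed time to the next. Its record consists of its length, the exact positions at its two ends, and the observations $Y_i$ at its hidden times.

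Time $0$ is revealed with probability $1-O(\ell^d)$. In that case the data can be simulated from the first $n$ records, by a rule that does not depend on the hypothesis. Given that time $0$ is revealed, $X_0$ has the law $\mathfrak n\propto(1-\pi)\mu_*$ under both hypotheses. This law is invariant for the chain of revealed positions, which is a stationary chain watched on a subset of its state space.

Let $Q_\pm(x,\cdot)$ be the law of a record started at $x$, and write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The squared Hellinger distance for $n$ records is at most $n\mathsf H^2(\mathfrak nQ_+,\mathfrak nQ_-)$; compare \cite{DP}. To see this, let $\mathcal K(x,\cdot)$ be the endpoint marginal of the measure $\sqrt{Q_+(x,\cdot)Q_-(x,\cdot)}$. The arithmetic--geometric mean inequality gives $\mathfrak n\mathcal K\le\mathfrak n$. The Hellinger affinity $\mathfrak n\mathcal K^n1$ therefore satisfies
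\[
1-\mathfrak n\mathcal K^n1=\sum_{j<n}\mathfrak n\mathcal K^j(1-\mathcal K1)\le n\,(1-\mathfrak n\mathcal K1).
\]
So the theorem follows, on taking $c_0$ small, once we prove
\begin{equation}\label{eq:goal}
n\,\mathsf H^2(\mathfrak nQ_+,\mathfrak nQ_-)\le Cc_0^2+o(1).
\end{equation}

Call a cycle \emph{good} if its length $k$ is at most $\lambda^3$ and the path oscillates by at most $\lambda$ on each of its steps. Bad cycles have negligible probability. For the oscillation, this follows from Gronwall's lemma, stationarity and Gaussian tails. For the length, note that the drift is $o(1/\lambda)$ on $B_{100\lambda}$. From any point of $B_{5\lambda}$, the process is thus outside $B_{5\lambda}$ after $\lceil\lambda^2\rceil$ steps with probability bounded below.

A good cycle of length one avoids $B_\lambda$, so these cycles have the same law under both hypotheses. A good cycle of length $k\ge2$ stays in $B_{6\lambda}$, and its first and last steps stay outside $B_{3\lambda}$. Let $\chi$ now be a regular function with values in $[0,1]$, equal to zero on $B_{2\lambda}$ and to one outside $B_{3\lambda}$. Let $\M_k$ be the product of $\W$ on $[0,k]$ and the law of the noise, weighted by
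\[
(1-\pi(X_0))\,(1-\pi(X_k))\,\chi(X_1)\chi(X_{k-1})\prod_{0<i<k}\pi(X_i).
\]
Let $\M$ be the disjoint sum of the $\M_k$ over $2\le k\le\lambda^3$. Its mass is $O(\lambda^{d+3})$. Let $\mathcal E_\pm$ be the Girsanov density of the drift $b_\pm-b_*$ over $[1,k-1]$.

On good cycles of length at least two, the law under $b_\pm$ is exactly $m_*\mathcal E_\pm\M$, for a common constant $m_*\lesssim\Delta^{d/2}$. Bad cycles are also negligible for $\mathcal E_\pm\M$, by the Cauchy--Schwarz inequality. Write $\mathcal L_\pm$ for the conditional expectation of $\mathcal E_\pm$ given the record, under $\M$. Up to a negligible term,
\[
\mathsf H^2(\mathfrak nQ_+,\mathfrak nQ_-)\lesssim\Delta^{d/2}\int\big(\sqrt{\mathcal L_+}-\sqrt{\mathcal L_-}\big)^2d\M.
\]
For every $r\ge2$ we have $\|\mathcal E_\pm-1\|_{L^r(\M)}\le C_r\rho\sigma^C\le C_rn^{-c}$. So the set $\{\mathcal L_-<\frac12\}$ contributes negligibly. On its complement, the integrand is at most $2(\mathcal L_+-\mathcal L_-)^2$.

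\subsection{Completion of the proof}
Take the iterated integrals over $[1,k-1]$. Expanding the Girsanov densities gives
\begin{equation}\label{eq:exp}
\mathcal E_+-\mathcal E_-=\rho I_1(\bu_+-\bu_-)+\rho^2\Theta+O_{L^2(\M)}(\rho^3\sigma^C).
\end{equation}
Let $F$ be a function of the record with $|F|\le1$. Multiply it by the weight defining $\M_k$, and integrate out the noise, $X_0$ and $X_k$. The result is a test function $f(x_1,\dots,x_{k-1})$, with constants that do not depend on $F$. Indeed, derivatives fall only on Gaussian densities and on the cutoffs $\pi$ and $\chi$.

For $x_i$ in the support of $V$, we have $\pi(x_i)=1$. If $1<i<k-1$, then $f$ depends on such an $x_i$ only through the density of $Y_i$. If $i=1$ or $i=k-1$, the weight vanishes there. Since $V$ has zero trace, it follows that
\[
\sum_i\W[V(X_i):D_i^2f]=\int F\,\Xi\,d\M_k,\qquad\Xi=\sigma^{-2}\sum_{0<i<k}\xi_i^\top V(X_i)\xi_i.
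\]
Apply Lemma \ref{lem:cloak}, sum over $k$, and take the supremum over $F$. The conditional expectations of $I_1(\bu_\pm)$ and of $\Theta-\Xi$ given the record are then $O(\sigma^{C-M})$ in $L^1(\M)$. They are also $O(\sigma^C)$ in $L^4(\M)$. Since $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$, they are $O(n^{-1})$ in $L^2(\M)$ for a large fixed $M$.

Given the path, the summands of $\Xi$ are independent and centred. Hence
\[
\int\Xi^2d\M\lesssim\sigma^{-4}\sum_k\sum_{0<i<k}\M_k(X_i\in B_\lambda)\le\sigma^{-4}|B_\lambda|.
\]
For the last inequality, bound $\chi$ by one and shift time $i$ to $0$ under two-sided Wiener measure with Lebesgue marginals. The pairs $(i,k)$ then describe disjoint events, namely that the revealed times surrounding $0$ are $-i$ and $k-i$.

Combining these bounds with \eqref{eq:exp} and \eqref{eq:calib}, we obtain
\[
n\,\mathsf H^2(\mathfrak nQ_+,\mathfrak nQ_-)\lesssim n\Delta^{d/2}\big(\rho^4\lambda^d\sigma^{-4}+\rho^6\sigma^C\big)+o(1)\le c_0^2\,(1+\rho^2\sigma^{C+4})+o(1).
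\]
This proves \eqref{eq:goal} and the theorem. \qed

\end{document}
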